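# DIFFERENTIABILITY OF CONVEX OPERATORS AND THE CONTINUUM HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

A continuous convex function on a separable Banach space has a unique subgradient at most points. We ask whether a continuous convex operator, with values in an order complete Banach lattice with the countable sup property, must have a unique subgradient at even one point. On the line it must. On the plane it must if and only if the continuum hypothesis fails. On separable spaces of dimension at least three, the question is independent of ZFC together with $2^{\aleph_0}=\aleph_2$. On every nonseparable weakly compactly generated space there is a counterexample in ZFC. Under a stronger chain condition on the range, or under the Open Coloring Axiom, we also determine which subsets of $\mathbb R^n$ lie in the exceptional set of such an operator.

## 1. Introduction

The subdifferential of a real convex function is usually a derivative. Mazur [15] proved that a continuous convex function on a separable Banach space is Gateaux differentiable outside a set of first category. Zajíček [22] showed that the exceptional set is covered by countably many graphs of differences of convex functions. By the work of Asplund [4] and Amir–Lindenstrauss [3], Mazur's theorem also holds on all weakly compactly generated spaces.

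For a convex operator $f$ with values in an order complete vector lattice $Y$, subgradients and order directional derivatives were obtained by Valadier [19]. Papageorgiou [16] developed their calculus. He proved that locally majorized convex operators are Lipschitz in the order sense. For weakly sequentially complete Banach lattices, he also proved that a continuous convex $f$ is Gateaux differentiable at $x$ exactly when $\partial f(x)$ is a singleton. For every order complete $Y$, the latter condition says that the order derivative at $x$ is linear. We then call $x$ a *smooth point*. Our subject is whether smooth points exist.

Borwein [5], [6], Kirov [10], [11] and Veselý–Zajíček [20] proved generic differentiability theorems for convex operators under additional hypotheses on the range, typically order continuity of the norm. If $Y$ has a strictly positive functional $\varphi$, then $f$ is smooth wherever $\varphi\circ f$ is, and the scalar theory applies. But the condition dictated by the problem is weaker. The operators of one real variable all have only countably many nonsmooth points if and only if $Y$ has the *countable sup property* (Proposition 3.1). By Gaifman's example [7], this property does not yield a strictly positive functional.

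For a Banach space $X$, we therefore consider the following very weak form of Mazur's theorem.

> $M(X)$: Every continuous convex operator from $X$ into an order complete Banach lattice with the countable sup property has at least one smooth point.

We prove the following.

**(A)** $M(\mathbb R)$ holds. More generally, $M(\mathbb R^n)$ holds if $2^{\aleph_0}\ge\aleph_n$ (Theorem 3.3).

**(B)** $M(\mathbb R^2)$ is equivalent to the negation of the continuum hypothesis CH (Theorem 5.1).

**(C)** The Open Coloring Axiom OCA implies $M(X)$ for every separable $X$ (Theorem 3.2). After $\aleph_2$ Cohen reals are added to a model of CH, $M(X)$ fails whenever $\dim X\ge3$ (Theorem 5.2). Both situations occur with $2^{\aleph_0}=\aleph_2$.

**(D)** $M(X)$ is false for every nonseparable weakly compactly generated $X$, in particular for every nonseparable Hilbert space (Theorem 6.1).

All the counterexamples take values in spaces $C(K)$ and are order bounded on bounded sets.

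Under OCA, for locally majorized operators on a separable space, we obtain much more than $M(X)$: the nonsmooth points lie on countably many Lipschitz hypersurfaces (Theorem 3.1). In $\mathbb R^n$ we characterize the sets that can consist of nonsmooth points (Theorem 4.1). These two theorems need no extra axiom if $Y$ satisfies the $\sigma$-finite chain condition.

Several tools are borrowed. The cone argument of Lemma 3.1 is modelled on Zajíček's [21], and the counting in Theorem 3.3 is that of Sierpiński and Kuratowski [13]. In §5 we prove a chain condition by making choices in advance against $\aleph_1$ closed sets. This method is due to Abraham, Rubin and Shelah [1]. The closest set theoretic work is that of Hart–Kunen [8] and Kunen [12], who construct $C^1$ arcs and differentiable functions through sets of size $\aleph_1$. The induction in Lemma 5.3 follows the pattern of [12, Lemma 5.3].

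For vector lattices we refer to [2] and [14], and for set theory to [9]. Independence statements presuppose the consistency of ZFC.

## 2. Preliminary material

Throughout, $X$ is a real Banach space, $D\subseteq X$ is nonempty, open and convex, and $Y$ is an order complete vector lattice. Let $f\colon D\to Y$ be convex.

The subdifferential $\partial f(x)$ consists of the linear $A\colon X\to Y$ with $A(z-x)\le f(z)-f(x)$ for all $z\in D$. If $Y$ is a Banach lattice and $f$ is continuous, all these $A$ are continuous. The order directional derivative
$$f'(x;h)=\inf_{t>0}\frac{f(x+th)-f(x)}{t}$$
is sublinear in $h$ and equals $\max\{Ah: A\in\partial f(x)\}$ (see [19]). Since $f'(x;z-x)\le f(z)-f(x)$, we have
$$f'(x;z-x)+f'(z;x-z)\le0. \tag{2.1}$$

**DEFINITION 2.1.** The *jump* of $f$ at $x$ in the direction $h$ is
$$J_f(x;h)=f'(x;h)+f'(x;-h)=\inf_{t>0}\frac{f(x+th)+f(x-th)-2f(x)}{t}.$$
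The point $x$ is *smooth* if $\partial f(x)$ is a singleton, or equivalently if $J_f(x;\cdot)=0$. The set of nonsmooth points is denoted by $N(f)$.

The jump is nonnegative, even and sublinear, so its zeros form a linear subspace. For a bounded linear $T$ we have
$$J_{f\circ T}(x;h)=J_f(Tx;Th). \tag{2.2}$$
If $Y$ is a Banach lattice, every point of Gateaux differentiability is smooth.

We call $f$ *locally majorized* if it has an upper bound in $Y$ on some nonempty open set. This is automatic when $\dim X<\infty$, since $f$ is majorized on every simplex. Part (a) of the next lemma is from [16, Lemma 3.1 and Theorem 3.2]. We recall the argument, which needs no norm on $Y$.

**LEMMA 2.1.** (a) *If $f$ is locally majorized, then every point of $D$ lies in an open ball $U$ for which there is $u\ge0$ with $|f(z)-f(z')|\le\|z-z'\|u$ on $U$.*

(b) *If $f$ is locally majorized, or if $Y$ is a Banach lattice and $f$ is continuous, then $\{h:J_f(x;h)=0\}$ is closed.*

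*Proof.* (a) Let $f\le y$ on $B(x_0,r)$. Write $x\in D$ as $\lambda x_0+(1-\lambda)w$, with $w\in D$ and $0<\lambda\le1$. Then $f\le\lambda y+(1-\lambda)f(w)$ on $B(x,\lambda r)$. Since $f(z)\ge2f(x)-f(2x-z)$, we get a bound $|f|\le v$ on some ball $B(x,2\rho)$. For distinct $z,z'\in B(x,\rho)$, put $z''=z'+\rho(z'-z)/\|z'-z\|$. Convexity gives
$$\frac{f(z')-f(z)}{\|z'-z\|}\le\frac{f(z'')-f(z')}{\rho}\le\frac{2v}{\rho}.$$

(b) Let $J_f(x;h_n)=0$ and $d_n=h-h_n\to0$. For large $n$,
$$0\le J_f(x;h)\le J_f(x;d_n)\le f(x+d_n)+f(x-d_n)-2f(x).$$
The right side is at most $2\|d_n\|u$ in the first case, and tends to zero in norm in the second. □

**DEFINITION 2.2.** For $u>0$, write $(0,u]=\{y:0\le y\le u,\ y\ne0\}$. We say that $Y$

(i) has the *countable sup property* if every pairwise disjoint subset of every $(0,u]$ is countable;

(ii) satisfies the *$\sigma$-finite chain condition* if every $(0,u]$ is a countable union of sets that have no infinite pairwise disjoint subset;

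(iii) is *$\sigma$-linked* if every $(0,u]$ is a countable union of sets that have no two disjoint elements.

Clearly (iii) implies (ii), and (ii) implies (i). Condition (i) is equivalent to the usual requirement that every supremum be the supremum of a countable subset [14]. A strictly positive functional $\varphi$ gives (ii), by means of the sets $\{\varphi\ge1/n\}$.

By the Kakutani–Krein theorem, the ideal generated by $u>0$ can be identified with $C(K)$, where $K$ is compact and extremally disconnected and $u$ becomes the constant $1$. Conversely, every such $C(K)$ is an order complete Banach lattice.

An *open graph* on a separable metric space $S$ is an open symmetric subset of $S\times S$ that misses the diagonal. A subset of $S$ is a *clique* if any two distinct points of it form an edge, and is *independent* if no two do. OCA is the following statement of Todorcevic:

> For every open graph on a separable metric space $S$, either there is an uncountable clique, or $S$ is a countable union of independent sets.

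It is consistent with ZFC and $2^{\aleph_0}=\aleph_2$ (see [18, Chapter 8]).

Our positive results use the following alternative.

**Assumption (H).** Either $Y$ satisfies the $\sigma$-finite chain condition, or $Y$ has the countable sup property and OCA holds.

**LEMMA 2.2.** *Assume* (H). *Let an open graph on a separable metric space $S$ be given. Suppose there are $w_x\in(0,u]$, $x\in S$, with $w_x\wedge w_z=0$ for every edge $(x,z)$. Then $S$ is a countable union of independent sets.*

*Proof.* The countable sup property excludes uncountable cliques. This settles the case of OCA.

Under the $\sigma$-finite chain condition, we split $S$ into countably many parts, and so may assume that there is no infinite clique. Suppose the conclusion fails. Remove from $S$ every open set that is a countable union of independent sets. By the Lindelöf property, the removed part is itself such a union. So the remainder $V_0$ is nonempty, and each of its nonempty relatively open subsets contains an edge.

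Given a nonempty relatively open $V_n\subseteq V_0$, choose $x_n\in V_n$ that has a neighbor in $V_n$. Let $V_{n+1}$ be the set of its neighbors in $V_n$. This set is again nonempty and relatively open. The points $x_n$ form an infinite clique, a contradiction. □

## 3. Existence of smooth points

A *Lipschitz hypersurface* is a set $\{v+\psi(v)e:v\in V\}$, where $V$ is a closed linear hyperplane, $e\notin V$, and $\psi\colon V\to\mathbb R$ is Lipschitz. It is nowhere dense, and in $\mathbb R^n$ it has measure zero.

**LEMMA 3.1.** *Let $X$ be separable, and let $f\colon D\to Y$ be convex and locally majorized. Then $N(f)$ is a countable union of sets $S$ with the following property. There are a unit vector $e$, a number $\delta\in(0,1)$, an element $u>0$, and elements $w_x\in(0,u]$ for $x\in S$, such that $w_x\wedge w_z=0$ whenever*
$$\|z-x-te\|<\delta|t|\quad\text{for some }t\ne0. \tag{3.1}$$

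*Proof.* Countably many of the balls $U$ of Lemma 2.1 cover $D$, so we may work in one of them. For $x\in U$ we have $|f'(x;h)|\le\|h\|u$. We regard these derivatives as elements of the ideal $C(K)$ generated by $u$.

Fix a countable dense subset of the unit sphere. If $x\in N(f)\cap U$, then $J_f(x;e)\ne0$ for some $e$ in this subset, by Lemma 2.1(b). Hence there are rationals $-1<r<s<1$ and a nonempty clopen $K_x\subseteq K$ with
$$-f'(x;-e)<r<s<f'(x;e)\quad\text{on }K_x.$$
Let $S$ consist of the points with a given triple $(e,r,s)$. Put $\delta=(s-r)/2$, and let $w_x$ be the indicator of $K_x$.

Suppose $x,z\in S$ satisfy (3.1). Interchanging them if necessary, we have $z-x=t(e+d)$ with $t>0$ and $\|d\|<\delta$. By sublinearity and (2.1),
$$f'(x;e)+f'(z;-e)\le f'(x;e+d)+f'(z;-e-d)+2\|d\|<s-r$$
everywhere on $K$. On $K_x\cap K_z$ the left side exceeds $s-r$. So $K_x\cap K_z=\varnothing$. □

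**THEOREM 3.1.** *Assume* (H). *If $X$ is separable and $f\colon D\to Y$ is convex and locally majorized, then $N(f)$ is covered by countably many Lipschitz hypersurfaces.*

*Proof.* Condition (3.1) defines an open graph on each set $S$ of Lemma 3.1. By Lemma 2.2 it is enough to cover one independent set $E$.

Write $X=V\oplus\mathbb Re$ with $V$ closed. If $x,z\in E$ and $z-x=v+te$ with $v\in V$, then $|t|\le\|v\|/\delta$. So $E$ is the graph of a real Lipschitz function on a subset of $V$. This function has a Lipschitz extension to $V$. □

Continuous convex operators need not be locally majorized. They can nevertheless be reduced to that case.

**THEOREM 3.2.** *Assume* (H). *If $X$ is separable, $Y$ is a Banach lattice and $f\colon D\to Y$ is continuous and convex, then the smooth points are dense in $D$. In particular, OCA implies $M(X)$ for every separable $X$.*

*Proof.* Let the closed ball with center $x_0$ and radius $\rho$ lie in $D$. Choose vectors $h_n$ with dense linear span, such that $\|h_n\|\le\rho$ and $\|f(x_0\pm h_n)-f(x_0)\|\le2^{-n}$. Put
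$$y=\sum_n\big(|f(x_0+h_n)-f(x_0)|+|f(x_0-h_n)-f(x_0)|\big).$$
Define $T\colon\ell_1\to X$ by $Ta=\sum a_nh_n$, and let $g(a)=f(x_0+Ta)$ for $\|a\|<1$. Convexity gives $g(a)\le f(x_0)+y$ for finitely supported $a$, and continuity extends this to all $a$.

By Theorem 3.1 and Baire's theorem, $g$ has a smooth point $a$. Then $J_f(x_0+Ta;\cdot)$ vanishes on the dense range of $T$. By Lemma 2.1(b), $x_0+Ta$ is a smooth point of $f$ in the given ball. □

We next see what the countable sup property gives without (H).

**PROPOSITION 3.1.** *$Y$ has the countable sup property if and only if $N(f)$ is countable for every convex $f$ from an open interval into $Y$.*

*Proof.* On the line, any two distinct points satisfy (3.1). So the countable sup property makes each set $S$ of Lemma 3.1 countable.

Conversely, let $y_t\in(0,u]$ be pairwise disjoint, where $t$ runs over an uncountable set $T\subseteq\mathbb R$. Put $\psi_t(s)=(s-t)^+$ for $t\ge0$, and $\psi_t(s)=(t-s)^+$ for $t<0$. Since $0\le\psi_t(s)\le|s|$, the formula $f(s)=\sup_{t\in T}\psi_t(s)y_t$ defines a convex operator. Its projection on the band of $y_t$ is $\psi_t(s)y_t$. Hence $J_f(t;1)\ge y_t$ for all $t\in T$. □

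**COROLLARY.** *Under OCA, the conclusion of Theorem 3.1 holds for all separable $X$ and all locally majorized convex $f$ if and only if $Y$ has the countable sup property.*

**THEOREM 3.3.** *Suppose that $2^{\aleph_0}\ge\aleph_n$, where $n\ge1$, and that $Y$ has the countable sup property. If $D\subseteq\mathbb R^n$ and $f\colon D\to Y$ is convex, then the smooth points are dense in $D$.*

*Proof.* Let $N_i=\{x:J_f(x;e_i)\ne0\}$, so that $N(f)=N_1\cup\dots\cup N_n$. By Proposition 3.1, $N_i$ meets every line parallel to $e_i$ in a countable set.

Inside a given open box in $D$, take a product $A_1\times\dots\times A_n$ with $|A_i|=\aleph_i$. We choose $t_n,t_{n-1},\dots,t_1$ in this order. When $t_{i+1},\dots,t_n$ have been chosen, at most $\aleph_{i-1}$ numbers $t\in A_i$ satisfy
$$(s,t,t_{i+1},\dots,t_n)\in N_i\quad\text{for some }s\in A_1\times\dots\times A_{i-1}.$$
Let $t_i$ be any other element of $A_i$. The point $(t_1,\dots,t_n)$ lies in no $N_i$. □

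## 4. Convex operators with prescribed corners

We shall build operators out of real convex functions that have corners at finitely many prescribed points. The range will record which finite sets of corners are allowed to occur together.

**DEFINITION 4.1.** A *complex* on a set $S$ is a family $\mathcal P$ of finite subsets of $S$ that is closed under taking subsets and contains $\varnothing$ and all singletons. Two members are *compatible* if their union lies in $\mathcal P$. The complex is *ccc* if every uncountable subfamily has two distinct compatible members. It is *$\sigma$-linked* if it is a countable union of families of pairwise compatible members.

**LEMMA 4.1.** *Let $\mathcal P$ be a complex on $S\subseteq X$, let $\nu_x\in X^*$ for $x\in S$, and let $b\colon X\to[0,\infty)$ be bounded on bounded sets. Suppose that for every $F\in\mathcal P$ there is a convex $g_F\colon X\to\mathbb R$ with $|g_F|\le b$ and*
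$$g_F(x+h)+g_F(x-h)-2g_F(x)\ge|\nu_x(h)|\qquad(x\in F,\ h\in X). \tag{4.1}$$
*Then there are an order complete $C(K)$, a continuous convex $f\colon X\to C(K)$ with $|f(z)|\le b(z)$, and elements $w_x\in(0,1]$ of $C(K)$, such that*
$$J_f(x;h)\ge|\nu_x(h)|\,w_x\qquad(x\in S,\ h\in X).$$
*If $\mathcal P$ is ccc, then $C(K)$ has the countable sup property. If $\mathcal P$ is $\sigma$-linked, so is $C(K)$.*

*Proof.* For finite $F\subseteq S$, let $O_F=\{E\in\mathcal P:E\supseteq F\}$. These sets form a base for a topology on $\mathcal P$. Let $K$ be the Stone space of the complete Boolean algebra of regular open sets. Then $C(K)$ is order complete.

Let $K_F$ be the clopen set corresponding to $\operatorname{int}\overline{O_F}$. We have $K_F\cap K_{F'}=K_{F\cup F'}$, and $K_F\ne\varnothing$ exactly when $F\in\mathcal P$. Moreover, every nonempty open subset of $K$ contains some nonempty $K_F$.

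For each nonzero $y\ge0$ in $C(K)$, we can therefore choose $F(y)\in\mathcal P$ with $y>0$ on $K_{F(y)}$. Disjoint functions receive incompatible sets. This proves the last two assertions.

For $k\in K$, let $S_k=\{x\in S:k\in K_{\{x\}}\}$. Every finite subset $F$ of $S_k$ lies in $\mathcal P$. By Tychonoff's theorem, the net $(g_F)$ indexed by these subsets has a pointwise cluster point $g_k$. It is convex, $|g_k|\le b$, and it satisfies (4.1) for all $x\in S_k$.

Define $f_0\colon X\to\ell_\infty(K)$ by $f_0(z)(k)=g_k(z)$, and let $w_x$ be the indicator of $K_{\{x\}}$. Then $f_0$ is convex, and
$$f_0(x+h)+f_0(x-h)-2f_0(x)\ge|\nu_x(h)|\,w_x.$$
By Kantorovich's extension theorem [2], the identity of $C(K)$ extends to a positive linear map $\Pi\colon\ell_\infty(K)\to C(K)$. The operator $f=\Pi f_0$ is convex and satisfies the same inequalities as $f_0$. It is continuous by Lemma 2.1(a). Replacing $h$ by $th$ gives the estimate for the jump. □

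For the rest of this section and in §5, $X=\mathbb R^n$ with the Euclidean norm. A *field* on $S\subseteq\mathbb R^n$ is an arbitrary map $\nu$ from $S$ to the unit sphere.

**DEFINITION 4.2.** A set $\{x_1,\dots,x_m\}\subseteq S$ is *admissible* for $\nu$ if there are $c_i\in\mathbb R$ and $a_i\in\mathbb R^n$, with $|a_i|<1$, such that
$$c_i+\langle a_i,x_j-x_i\rangle+|\langle\nu(x_i),x_j-x_i\rangle|<c_j\qquad(i\ne j). \tag{4.2}$$
The admissible sets form a complex $\mathcal P(\nu)$.

Given such data, the function
$$g(z)=\max_i\big(c_i+\langle a_i,z-x_i\rangle+|\langle\nu(x_i),z-x_i\rangle|\big)$$
is convex and $2$-Lipschitz, and $g(x_i)=c_i$. So $g_F=g-g(0)$ satisfies (4.1) with $\nu_x=\langle\nu(x),\cdot\rangle$. We take $g_\varnothing=0$.

Thus Lemma 4.1 applies to $\mathcal P(\nu)$ with $b(z)=2|z|$. It gives a convex $f_\nu\colon\mathbb R^n\to C(K)$ with
$$S\subseteq N(f_\nu),\qquad |f_\nu(z)-f_\nu(z')|\le2|z-z'|. \tag{4.3}$$
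The Lipschitz bound follows by letting $t\to\infty$ in $f_\nu(z+h)-f_\nu(z)\le(f_\nu(z+th)-f_\nu(z))/t$.

To obtain a chain condition we need a way to merge admissible sets. A corner can be split into two, provided that the displacement is small and almost parallel to its ridge.

**LEMMA 4.2.** *For every admissible $F=\{x_1,\dots,x_m\}$ there is $\eta=\eta(F)>0$ such that $F\cup\{z_1,\dots,z_m\}$ is admissible whenever the points $z_i\in S$ satisfy*
$$|z_i-x_i|<\eta,\qquad|\nu(z_i)-\nu(x_i)|<\eta,\qquad|\langle\nu(x_i),z_i-x_i\rangle|\le\eta|z_i-x_i|.$$

*Proof.* Let $(c_i,a_i)$ be data for $F$. If $z_i=x_i$, keep the data of $x_i$. Otherwise write $z_i-x_i=dv$, with $d>0$ and $|v|=1$. Then $|\langle\nu(x_i),v\rangle|\le\eta$ and $|\langle\nu(z_i),v\rangle|\le2\eta$. Assign
$$(c_i,\ a_i-3\eta v)\ \text{ to }x_i,\qquad(c_i+d\langle a_i,v\rangle,\ a_i+3\eta v)\ \text{ to }z_i.$$
The two inequalities (4.2) between $x_i$ and $z_i$ hold, with margins at least $2\eta d$ and $\eta d$.

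Every other required inequality relates a point of $\{x_i,z_i\}$ to a point of $\{x_j,z_j\}$, where $i\ne j$. It arises from one of the original strict inequalities (4.2) by changing each entry by at most $3\eta$. So all of them hold if $\eta$ is small enough, depending only on $F$ and its data. The same is true of the bounds $|a_i\pm3\eta v|<1$. □

**DEFINITION 4.3.** A set $E\subseteq\mathbb R^n$ is *$\varepsilon$-flat* if there is a unit vector $\lambda$ with $|\langle\lambda,z-x\rangle|\le\varepsilon|z-x|$ for all $x,z\in E$. A set is *$\sigma$-flat* if, for every $\varepsilon>0$, it is a countable union of $\varepsilon$-flat sets.

**THEOREM 4.1.** *For $S\subseteq\mathbb R^n$ the following are equivalent:*

(1) *$S$ is $\sigma$-flat.*

(2) *$S\subseteq N(f)$ for a convex $f$ from $\mathbb R^n$ into an order complete $\sigma$-linked space $C(K)$.*

(3) *$S\subseteq N(f)$ for a convex $f$ from $\mathbb R^n$ into an order complete vector lattice for which* (H) *holds.*

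*Proof.* (1) → (2). For each $j$, partition $S$ into countably many $(1/j)$-flat pieces, and fix a vector $\lambda$ for each piece. Let $\lambda_j(x)$ be the vector of the piece containing $x$, and let $\nu(x)$ be a cluster point of $(\lambda_j(x))_j$. Then, for every $x\in S$ and $\eta>0$, one of the countably many pieces, say $E$, contains $x$ and satisfies
$$|\langle\nu(x),z-x\rangle|\le\eta|z-x|\qquad(z\in E).$$

For an admissible $F=\{x_1,\dots,x_m\}$, choose such pieces $E_i\ni x_i$ with $\eta=\eta(F)$. Choose also rational balls $B_i\ni x_i$ and $B_i'\ni\nu(x_i)$ of diameter less than $\eta(F)$. There are only countably many lists $(E_i,B_i,B_i')_{i\le m}$. By Lemma 4.2, two sets with the same list are compatible. So $\mathcal P(\nu)$ is $\sigma$-linked, and $f_\nu$ is as required.

(2) → (3) is clear.

(3) → (1). Fix $\varepsilon>0$. Work in a ball $U$ and an ideal $C(K)$ as in Lemma 3.1. For $x\in U$, the function $f'(x;h)(k)$ is $1$-Lipschitz in $h$, and hence jointly continuous in $(h,k)$.

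If $x\in N(f)\cap U$, then for some $k_0$ the sublinear function $f'(x;\cdot)(k_0)$ is not linear. So it majorizes two distinct linear functions. Approximating their gradients, we find distinct $a,a'\in\mathbb Q^n$ such that
$$f'(x;h)(k)>\max(\langle a,h\rangle,\langle a',h\rangle)-\tfrac{\varepsilon}{2}|a-a'|\qquad(|h|=1)$$
holds at $k=k_0$. By compactness of the sphere, it holds on a clopen neighborhood $K_x$ of $k_0$.

Suppose that distinct points $x,z$ have the same pair $(a,a')$ and that $K_x\cap K_z\ne\varnothing$. Put $h=(z-x)/|z-x|$, and add the inequalities for $(x,h)$ and $(z,-h)$. By (2.1), we get $|\langle a-a',h\rangle|<\varepsilon|a-a'|$.

Hence Lemma 2.2 applies, on the points with a given pair $(a,a')$, to the open graph
$$|\langle a-a',z-x\rangle|>\varepsilon|a-a'|\,|z-x|.$$
Its independent sets are $\varepsilon$-flat. □

**REMARK.** Every $C^1$ hypersurface is $\sigma$-flat. So the second order regularity of the exceptional sets in the scalar theorem [22] is lost, in ZFC, already for $\sigma$-linked ranges.

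## 5. Nowhere smooth operators in dimensions two and three

By a *tuple from $S$* we mean a finite nonempty sequence of distinct points of $S$. A family of tuples is *disjoint* if no two of its members share a point.

Let $\nu$ be a field, let $x=(x_1,\dots,x_m)$ be a tuple, and let $\varepsilon>0$. We denote by $W_\nu(x,\varepsilon)$ the open set of pairs $(u,v)\in(\mathbb R^n)^m\times(\mathbb R^n)^m$ such that $u_i\ne v_i$ for all $i$, and
$$|\langle\nu(x_i),v_i-u_i\rangle|<\varepsilon|v_i-u_i|$$
for every $i$ for which $\nu(x_i)$ is defined.

**DEFINITION 5.1.** A field $\nu$ on $S$ is *recurrent* if, for all $m$ and $\varepsilon>0$, every uncountable disjoint family of $m$-tuples from $S$ contains $x,z$ with $(x,z)\in W_\nu(x,\varepsilon)$.

**LEMMA 5.1.** *If $\nu$ is recurrent, then $\mathcal P(\nu)$ is ccc. Hence the range $C(K)$ of $f_\nu$ has the countable sup property.*

*Proof.* Take uncountably many admissible sets. By the $\Delta$-system lemma, we may assume that they have the form $F_0\cup\{x_1,\dots,x_m\}$, where the tuples $x$ form a disjoint family. Passing to an uncountable subfamily, we may assume that all the numbers $\eta(F)$ exceed some $\eta>0$. We may also assume that $|x_i-z_i|<\eta$ and $|\nu(x_i)-\nu(z_i)|<\eta$ for any two of the tuples.

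Recurrence gives $x,z$ with $(x,z)\in W_\nu(x,\eta)$. Apply Lemma 4.2, leaving the points of $F_0$ in place. □

It remains to construct recurrent fields on the whole space. In what follows, a *closed set* is a closed subset of some $(\mathbb R^n)^m$, $m\ge1$.

**DEFINITION 5.2.** Let $\mathcal C$ be a family of closed sets, and let $Q,B\subseteq\mathbb R^n$.

(i) $\mathcal C$ is *stable over $Q$* if it is closed under finite intersections, under preimages by the maps $(x_1,\dots,x_l)\mapsto(x_{i_1},\dots,x_{i_m})$, and under the sections obtained by fixing some, but not all, coordinates at points of $Q$.

(ii) $\mathcal C$ *captures $Q$* if, for every uncountable set $A$ of $m$-tuples from $Q$, there is $C\in\mathcal C$ with $C\subseteq\overline A$ and $C\cap A$ uncountable.

(iii) A field $\nu$, possibly defined on only part of $B$, is *adapted to $\mathcal C$ on $B$* if $C\times C$ meets $W_\nu(x,\varepsilon)$ whenever $x$ is a tuple from $B$, $x\in C\in\mathcal C$, and $\varepsilon>0$.

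The next lemma shows that adaptedness costs one linear condition at each new point.

**LEMMA 5.2.** *Let $\mathcal C$ be stable over some set. Let $\nu$ be a field on $B_0\subseteq B$ that is adapted to $\mathcal C$ on $B$. Then there is a field $\tau$ on $B\setminus B_0$ such that every extension of $\nu$ to $B$ with $\nu(x)\perp\tau(x)$ on $B\setminus B_0$ is adapted to $\mathcal C$ on $B$.*

*Proof.* The fields on $B\setminus B_0$ form a compact space in the product topology. For $x,C,\varepsilon$ as in (iii), consider the fields $\tau$ for which some $(u,v)\in(C\times C)\cap W_\nu(x,\varepsilon)$ satisfies
$$\tau(x_i)=\frac{v_i-u_i}{|v_i-u_i|}\quad\text{whenever }x_i\notin B_0.$$
They form a nonempty set $\Theta(x,C,\varepsilon)$.

These sets have the finite intersection property. Indeed, given finitely many triples, let $x$ list all the points that occur in them. Let $C$ be the intersection of the corresponding preimages of the closed sets, and let $\varepsilon$ be the least of the numbers. Then $x\in C\in\mathcal C$, and $\Theta(x,C,\varepsilon)$ lies in each of the given sets.

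Choose $\tau$ in the closure of every $\Theta(x,C,\varepsilon)$. For each triple there is then a pair $(u,v)\in(C\times C)\cap W_\nu(x,\varepsilon)$ such that the direction of $v_i-u_i$ is at distance less than $\varepsilon$ from $\tau(x_i)$ whenever $x_i\notin B_0$. This pair works for every extension orthogonal to $\tau$. □

**LEMMA 5.3.** *Let $\delta$ be a limit ordinal, and let $(Q_\alpha,\mathcal C_\alpha)_{\alpha<\delta}$ be increasing. Assume that $Q_0=\varnothing$ and that $Q_\alpha=\bigcup_{\beta<\alpha}Q_\beta$ at limits. Let $\nu$ be a field on $Q=\bigcup Q_\alpha$. Suppose that*

(1) *each $\mathcal C_\alpha$ is stable over $Q_\alpha$;*

(2) *$\bigcup\mathcal C_\alpha$ captures $Q$;*

(3) *$\nu$ is recurrent on each $Q_\alpha$;*

(4) *$\nu$ is adapted to $\mathcal C_\alpha$ on $Q_{\alpha+1}\setminus Q_\alpha$ for each $\alpha$.*

*Then $\nu$ is recurrent on $Q$.*

*Proof.* Say that the points of $Q_{\alpha+1}\setminus Q_\alpha$ have *rank* $\alpha$. We use induction on the length $m$ of the tuples.

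Let $A$ be an uncountable disjoint family of $m$-tuples from $Q$, and let $\varepsilon>0$. We may assume that $|\nu(x_i)-\nu(z_i)|<\varepsilon/2$ for all $x,z\in A$ and all $i$. It then suffices to find
$$x\in A\quad\text{and}\quad u,v\in\overline A\quad\text{with}\quad(u,v)\in W_\nu(x,\varepsilon/2). \tag{5.1}$$
Indeed, since this set is open, $u$ and $v$ can then be replaced by members $z,z'$ of $A$, and $W_\nu(x,\varepsilon/2)\subseteq W_\nu(z,\varepsilon)$.

By (2), there are $\beta$ and $C\in\mathcal C_\beta$ with $C\subseteq\overline A$ and $C\cap A$ uncountable. If uncountably many members of $A$ are tuples from $Q_\beta$, we are done by (3). Otherwise there is an uncountable $A'\subseteq C\cap A$ in which every tuple has a point of rank at least $\beta$.

For $x\in A'$, let $\alpha\ge\beta$ be the greatest rank occurring in $x$. Write $x=(x^-,x^+)$, where $x^+$ consists of the coordinates of rank $\alpha$. Shrinking $A'$, we may assume that the positions of these coordinates do not depend on $x$.

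By (1), the section of $C$ at $x^-$ belongs to $\mathcal C_\alpha$, and it contains $x^+$. So (4) gives $u_x,v_x$ with
$$(x^-,u_x)\in C,\qquad(x^-,v_x)\in C,\qquad(u_x,v_x)\in W_\nu(x^+,\varepsilon/2).$$
If $x^-$ is empty, as happens when $m=1$, this is (5.1).

Otherwise, choose rational open boxes $U\ni u_x$ and $V\ni v_x$ with $U\times V\subseteq W_\nu(x^+,\varepsilon/2)$. Shrink $A'$ to an uncountable family on which $U$ and $V$ are constant. By the induction hypothesis there are $x,z\in A'$ with $(x^-,z^-)\in W_\nu(x^-,\varepsilon/2)$. Then $u=(x^-,u_x)$ and $v=(z^-,v_z)$ satisfy (5.1). □

We can now prove the extension result on which both constructions rest.

**PROPOSITION 5.1.** *Let $S\subseteq S'\subseteq\mathbb R^n$, where $|S'|\le\aleph_1$. Suppose that $S'$ is captured by a family $\mathcal D$ of at most $\aleph_1$ closed sets. Let $\nu$ be a recurrent field on $S$. Then there is a field $\tau$ on $S'\setminus S$ such that every extension of $\nu$ to $S'$ with $\nu(x)\perp\tau(x)$ on $S'\setminus S$ is recurrent.*

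*Proof.* Let a closed set $C\subseteq(\mathbb R^n)^m$, a set $I\subseteq\{1,\dots,m\}$, and rational balls $O_i$ for $i\in I$ be given. Let $T$ be the set of tuples $x\in C$ from $S'$ such that $x_i\in S$ and $\nu(x_i)\in O_i$ for all $i\in I$. Call $T$ *small* if it has no uncountable disjoint subfamily. In that case, the points of a maximal disjoint subfamily form a countable set $Z(T)$ that meets every tuple in $T$. Fix such a set for every small $T$.

Choose an increasing chain of countable pairs $(Q_\alpha,\mathcal C_\alpha)_{\alpha<\omega_1}$, starting from $(\varnothing,\varnothing)$ and taking unions at limits, with the following properties:

- $\bigcup Q_\alpha=S'$ and $\bigcup\mathcal C_\alpha\supseteq\mathcal D$;
- $\mathcal C_\alpha$ is stable over $Q_\alpha$;
- $Z(T)\subseteq Q_\alpha$ for every small $T$ formed from some $C\in\mathcal C_\alpha$.

This is possible because the last two requirements ask only for countably many new objects for each finite collection of old ones.

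We claim that $\nu$ is adapted to $\mathcal C_\alpha$ on $B_\alpha=Q_{\alpha+1}\setminus Q_\alpha$. Let $x\in C\in\mathcal C_\alpha$ be a tuple from $B_\alpha$, and let $\varepsilon>0$. Put $I=\{i:x_i\in S\}$, and choose rational balls $O_i\ni\nu(x_i)$ of diameter less than $\varepsilon/2$. The corresponding set $T$ contains $x$, and $x$ misses $Q_\alpha$. So $T$ is not small, and it contains an uncountable disjoint family.

Apply the recurrence of $\nu$ to the coordinates in $I$. We obtain distinct members $u,v$ of this family with
$$|\langle\nu(u_i),v_i-u_i\rangle|<\tfrac{\varepsilon}{2}|v_i-u_i|\qquad(i\in I).$$
If $I$ is empty, take any two distinct members. In both cases $u,v\in C$ and $(u,v)\in W_\nu(x,\varepsilon)$. This proves the claim.

Define $\tau$ on each $B_\alpha\setminus S$ by Lemma 5.2. Every extension orthogonal to $\tau$ satisfies the hypotheses of Lemma 5.3. Hypothesis (3) is vacuous, because $Q_\alpha$ is countable. □

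**THEOREM 5.1.** *The following are equivalent:*

(1) *The continuum hypothesis.*

(2) *There are an order complete $C(K)$ with the countable sup property and a Lipschitz convex $f\colon\mathbb R^2\to C(K)$ that has no smooth point.*

(3) *Some convex operator from $\mathbb R^2$ into an order complete vector lattice with the countable sup property has no smooth point.*

*Under CH, $M(X)$ fails whenever $\dim X\ge2$.*

*Proof.* (1) → (2). Under CH there are only $\aleph_1$ points and $\aleph_1$ closed sets, and the family of all closed sets captures $\mathbb R^2$. Apply Proposition 5.1 with $S=\varnothing$ and $S'=\mathbb R^2$. Choose a unit vector $\nu(x)\perp\tau(x)$ at every point. Then $\nu$ is recurrent. By Lemma 5.1 and (4.3), $f_\nu$ is as required.

(2) → (3) is clear, and (3) → (1) follows from Theorem 3.3.

For the last assertion, compose $f$ with a bounded linear surjection $X\to\mathbb R^2$ and use (2.2). □

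In $\mathbb R^3$ a unit vector can be chosen orthogonal to two given vectors. This allows one further transfinite construction, provided that enough closed sets appear at early stages.

**THEOREM 5.2.** *In the model obtained by adding $\aleph_2$ Cohen reals to a model of CH, there are an order complete $C(K)$ with the countable sup property and a Lipschitz convex $f\colon\mathbb R^3\to C(K)$ that has no smooth point. In this model $2^{\aleph_0}=\aleph_2$, and $M(X)$ holds exactly when $\dim X\le2$.*

*Proof.* For $\alpha\le\omega_2$, let $\mathbf V_\alpha$ be the model generated by the first $\alpha$ Cohen reals. We use the following standard facts [9].

- Cardinals are preserved, CH holds in $\mathbf V_\alpha$ for $\alpha<\omega_2$, and $2^{\aleph_0}=\aleph_2$ in $\mathbf V_{\omega_2}$.
- If $\alpha$ has uncountable cofinality, every real of $\mathbf V_\alpha$ lies in an earlier model.
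- For each $\alpha$, every real lies in an extension of $\mathbf V_\alpha$ by a countable forcing.

A closed set is *coded in* $\mathbf V_\alpha$ if its complement is the union of a family of rational open boxes that belongs to $\mathbf V_\alpha$.

We first show that the closed sets coded in $\mathbf V_\alpha$ capture $\mathbb R^3\cap\mathbf V_\alpha$. Let $A$ be an uncountable set of $m$-tuples from $\mathbb R^3\cap\mathbf V_\alpha$. The family $r$ of rational open boxes that miss $\overline A$ lies in $\mathbf V_\alpha[G]$, where $G$ is generic for a countable forcing. Let $\dot r$ be a name for it.

For a condition $p$, let $C_p$ be the complement of the union of those boxes that some extension of $p$ forces into $\dot r$. This set is coded in $\mathbf V_\alpha$, and $C_p\subseteq\overline A$ when $p\in G$. For each $x\in A$, some $p\in G$ forces that $x$ lies in no member of $\dot r$, and then $x\in C_p$. Since $G$ is countable, one of these sets $C_p$ contains uncountably many members of $A$.

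Now put $Q_\alpha=\bigcup_{\beta<\alpha}(\mathbb R^3\cap\mathbf V_\beta)$. Let $\mathcal C_\alpha$ consist of the closed sets coded in some $\mathbf V_\beta$ with $\beta<\alpha$. Then $Q_{\omega_2}=\mathbb R^3$, and $\mathcal C_\alpha$ is stable over $Q_\alpha$. For $\alpha<\omega_2$, both $Q_\alpha$ and $\mathcal C_\alpha$ have cardinality at most $\aleph_1$. By the previous paragraph, $\mathcal C_\alpha$ captures $Q_\alpha$ when $\alpha$ is a successor or has cofinality $\omega_1$.

A nonempty closed set coded in $\mathbf V_\beta$ has an element in $\mathbf V_\beta$, because by compactness its nonemptiness is absolute. So if a tuple $x$ from $Q_{\alpha+1}\setminus Q_\alpha$ lies in $C\in\mathcal C_\alpha$, then $C$ has an element that differs from $x$ in every coordinate. This says that the empty field is adapted to $\mathcal C_\alpha$ on $Q_{\alpha+1}\setminus Q_\alpha$. Let $\tau_1$ be the field that Lemma 5.2 provides on this set.

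We define $\nu$ by recursion, so that it is recurrent on every $Q_\alpha$. At a successor step, Proposition 5.1 with $S=Q_\alpha$ and $S'=Q_{\alpha+1}$ gives a field $\tau_2$. For $x\in Q_{\alpha+1}\setminus Q_\alpha$, choose a unit vector $\nu(x)$ orthogonal to both $\tau_1(x)$ and $\tau_2(x)$. Then $\nu$ is recurrent on $Q_{\alpha+1}$, and it is adapted to $\mathcal C_\alpha$ on $Q_{\alpha+1}\setminus Q_\alpha$.

At a limit of cofinality $\omega_1$, recurrence follows from Lemma 5.3. At any other limit, including $\omega_2$, every uncountable family of tuples has an uncountable subfamily inside an earlier $Q_\alpha$. So recurrence is inherited there.

Thus $\nu$ is recurrent on $\mathbb R^3$, and $f_\nu$ is as required. The last assertion follows from (2.2) and Theorem 3.3. □

**REMARK.** In this model, Proposition 5.1 also applies with $S=\varnothing$ and $S'=\mathbb R^2\cap\mathbf V_0$, which is a set of second category. So even in the plane, the failure of CH does not imply that the smooth points are residual. Theorems 5.1 and 5.2 show that $\aleph_n$ cannot be lowered in Theorem 3.3 for $n=2,3$. We do not know whether the same is true for $n\ge4$.

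## 6. Nonseparable domains

Here no additional axiom is needed. We work first in $Z=c_0(\omega_1)$. Let $q$ be the square of Day's equivalent norm on $Z$, and put
$$d(x,z)=q(x)+q(z)-2q\Big(\frac{x+z}{2}\Big)\ge0.$$
Rainwater [17] proved that this norm is locally uniformly convex. This means that $d(x_n,z)\to0$ implies $x_n\to z$. In particular, $d(x,z)>0$ for $x\ne z$.

For $x\in Z$, let $\gamma(x)$ be the least countable ordinal such that $x(\beta)=0$ for all $\beta\ge\gamma(x)$. Let $\mathcal P$ be the complex of finite sets $F\subseteq Z$ such that
$$z(\gamma(x))<d(x,z)\quad\text{for all distinct }x,z\in F. \tag{6.1}$$
Note that this inequality is automatic when $\gamma(z)\le\gamma(x)$.

**LEMMA 6.1.** *The complex $\mathcal P$ is ccc.*

*Proof.* Let $F_\xi=\{x_1^\xi,\dots,x_m^\xi\}$, $\xi<\omega_1$, be distinct members of $\mathcal P$ of the same size. Write $\gamma_i^\xi=\gamma(x_i^\xi)$. We repeatedly pass to uncountable subfamilies and reindex them by $\omega_1$.

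First arrange that each map $\xi\mapsto\gamma_i^\xi$ is either constant or countable-to-one. Call the index $i$ *fixed* in the first case and *moving* in the second. By recursion, arrange also that for moving $j$ the ordinal $\gamma_j^\zeta$ exceeds all the constant values, and exceeds every $\gamma_i^\xi$ with $\xi<\zeta$.

The inequalities (6.1) are strict and $d$ is continuous. So we may assume that, for one $r>0$ and all $\zeta$,
$$x_j^\zeta(\gamma_i^\zeta)<d(x,x_j^\zeta)\quad\text{whenever }i\ne j\text{ and }\|x-x_i^\zeta\|<r. \tag{6.2}$$
For a fixed index $i$, the points $x_i^\xi$ lie in a separable subspace. We may therefore assume that their mutual distances are less than $r$.

We show that $F_n$ and $F_{\omega+1}$ are compatible for all large $n<\omega$. Let $x$, with index $i$, belong to one of these two sets, and let $z$, with index $j$, belong to the other. We must check (6.1) when $\gamma(x)<\gamma(z)$.

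If $i$ is fixed, then $j\ne i$, and (6.2) gives the inequality.

If $i$ is moving, our arrangements force $x=x_i^n$ and $z=x_j^{\omega+1}$, with $j$ moving. Since $\gamma(z)>\gamma_j^\omega$, the vector $z$ has a nonzero coordinate at or beyond $\gamma_j^\omega$. All the vectors $x_i^n$ vanish there. So they stay away from $z$, and $\inf_n d(x_i^n,z)>0$. On the other hand, the ordinals $\gamma_i^n$ are distinct, so $z(\gamma_i^n)\to0$. Thus (6.1) holds for large $n$.

There are only finitely many pairs $(i,j)$, and the lemma follows. □

**THEOREM 6.1.** *Suppose that there is a bounded linear $T\colon X\to c_0(\Gamma)$ with nonseparable range. This holds for every nonseparable weakly compactly generated $X$. Then there are an order complete $C(K)$ with the countable sup property and a continuous convex operator $X\to C(K)$, bounded on bounded sets, that has no smooth point.*

*Proof.* For each $x\in Z$, choose $x^*\in\partial q(x)$ and put $\ell_x(z)=q(x)+x^*(z-x)$. The subgradient inequality at the midpoint $(x+z)/2$ gives
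$$\ell_x(z)\le q(z)-d(x,z).$$
For $F\in\mathcal P$, define
$$g_F(z)=\max\Big(q(z),\ \max_{x\in F}\big[\ell_x(z)+z(\gamma(x))\big]\Big),$$
with $g_\varnothing=q$. This function is convex, and $0\le g_F(z)\le q(z)+\|z\|_\infty$.

By (6.1), $g_F=q$ on $F$. Hence, for $x\in F$,
$$g_F(x+h)+g_F(x-h)-2g_F(x)\ge\ell_x(x+h)+h(\gamma(x))+\ell_x(x-h)-2q(x)=h(\gamma(x)).$$
The left side is even in $h$, so (4.1) holds with $\nu_x(h)=h(\gamma(x))$. Lemmas 4.1 and 6.1 now give an order complete $C(K)$ with the countable sup property and a continuous convex $f\colon Z\to C(K)$, bounded on bounded sets, such that
$$J_f(x;h)\ne0\quad\text{whenever }h(\gamma(x))\ne0.$$

Since the range of $T$ is nonseparable, uncountably many coordinates of $T$ are nonzero functionals. Keeping $\aleph_1$ of them, we may assume that $T$ maps into $Z$ and that none of its coordinates vanishes identically. Given $x\in X$, choose $h$ with $(Th)(\gamma(Tx))\ne0$. By (2.2), $J_{f\circ T}(x;h)\ne0$. So $f\circ T$ has no smooth point.

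Finally, every weakly compactly generated $X$ admits an injective bounded linear map into some $c_0(\Gamma)$ [3]. If the range of this map is separable, then countably many functionals separate the points of $X$. A generating weakly compact set is then weakly metrizable, and so $X$ is separable. □

**REMARK.** For a Hilbert space $X$, or more generally a weakly compactly generated one, OCA therefore implies that $M(X)$ holds if and only if $X$ is separable. CH implies that it holds if and only if $\dim X\le1$. We do not know whether $M(X)$ fails in ZFC for every nonseparable Banach space.
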